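\documentclass[12pt,a4paper,oneside]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfY}{\mathsf{Y}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Dn}{\mathbb{D}_n}
\DeclareMathOperator{\dist}{dist}
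\DeclareMathOperator{\diam}{diam}

\title[Classification along iterated random functions]{Learning rates for classification along iterated random functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68Q32, 60J05, 60F17, 32U05, 03C64}
\keywords{Empirical risk minimization, iterated random function, o-minimal structure, plurisubharmonic function}

\begin{document}

\begin{abstract}
A contractive iterated random function with discrete noise is typically not irreducible, and its invariant measure is often fractal. Learning rates for such data have required either a Lipschitz loss, which excludes classification, or an assumption on the mass near the decision boundaries. We remove both requirements when the governing maps are affine, or real analytic and nonsingular. For every loss class definable in $\R_{\mathrm{an},\exp}$, which includes half-spaces, decision trees and neural networks under the $0$--$1$ loss, we prove a Dvoretzky--Kiefer--Wolfowitz inequality, a Donsker theorem, and the classical slow and fast rates for approximate empirical risk minimization. No density, mixing or separation condition is imposed. The reason is that these chains are uniformly geometrically ergodic on every definable family of sets, although they need not converge in total variation. Analyticity cannot be weakened to smoothness: from a trajectory of two $C^\infty$ contracting diffeomorphisms of the plane, no algorithm learns even a noiseless threshold at any prescribed rate.
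\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Let $\sfX\subset\R^d$ be a set of inputs, $\sfY\subseteq\R^{d'}$ a set of labels, $\HH$ a class of maps from $\R^d$ to $\sfY$, and $\LL:\sfY\times\sfY\to[0,1]$ a loss function. Write $\LL_h(x,y)=\LL(h(x),y)$. A learner observes $Z_i=(X_i,Y_i)$, $0\le i<n$, and looks for $h\in\HH$ with small expected loss under the long-run distribution $\nu$ of the data. Put
$$\hat\er_n(h)=\frac1n\sum_{i=0}^{n-1}\LL_h(Z_i),\qquad \er_\nu(h)=\nu(\LL_h),\qquad \opt_\nu(\HH)=\inf_{h\in\HH}\er_\nu(h).$$
For i.i.d.\ data and a Vapnik--Chervonenkis (VC) class, the sample error $\sup_h|\hat\er_n(h)-\er_\nu(h)|$ exceeds $\varepsilon$ with probability at most $C\E^{-cn\varepsilon^2}$. This holds however $\nu$ is placed relative to the decision boundaries. We ask whether the same is true for the following data.

\begin{definition}[Labeled iterated random function]
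Let $\sfX$ be compact and convex, with nonempty interior. Let $f_\theta:\sfX\to\sfX$, $\theta\in\Theta$, be a measurable family of Lipschitz maps, and let $h_0:\R^d\times\R^{d''}\to\sfY$ be measurable. Let $\{\vartheta_n\}_{n\ge1}$ and $\{\zeta_n\}_{n\ge0}$ be i.i.d.\ sequences in $\Theta$ and $\R^{d''}$, and suppose that these two sequences and $X_0$ are independent. Set
$$X_n=f_{\vartheta_n}(X_{n-1}),\qquad Y_n=h_0(X_n,\zeta_n),\qquad Z_n=(X_n,Y_n).$$
\end{definition}

Fractal image generators, autoregressions, recurrent networks and stochastic gradient descent with constant step have this form. If the maps contract on average, then $\{X_n\}_{n\ge0}$ has a unique invariant measure $\pi$ \cite{DF}. However, if $\Theta$ is finite and $\pi$ has no atoms, then the law of $X_n$ given $X_0$ is singular with respect to $\pi$ for every $n$. Arguments based on regeneration or $\beta$-mixing are then unavailable.

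Sandri\'c \cite{San} proposed to study learning rates for these chains, with image classification among the motivations, and discussed VC bounds in this context. The framework of \cite{San} requires every $\LL_h$ to be Lipschitz, which the $0$--$1$ loss is not. Two trajectories driven by the same noise approach each other exponentially fast, but they may remain on opposite sides of a decision boundary for a long time. How often this happens depends on the fine structure of $\pi$.

We show that the regularity of the maps controls this. For affine maps, and for nonsingular analytic maps, the i.i.d.\ rates hold with no further assumption on $\pi$. For nonsingular $C^\infty$ maps, no rate holds for any algorithm.

\section{Main results}\label{S2}

Let $\mathcal P^k(x,\D\bar x)$ be the $k$-step transition function of $\{X_n\}_{n\ge0}$, and let $\Prob^\mu$ indicate that $X_0$ has law $\mu$. Denote by $\ell(\theta)$ the Euclidean Lipschitz constant of $f_\theta$. Our first assumption is implied by the condition $\Ex[\ell(\vartheta_1)]<1$ used in \cite{San}.

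\medskip
\begin{description}
\item[(A1)] $\Ex[\log\ell(\vartheta_1)]<0$.
\end{description}
\medskip

\noindent Let $\pi$ be the invariant measure and $K$ its support. Let $\nu$ be the law of $Z_0$ under $\Prob^\pi$.

\medskip
\begin{description}
\item[(A2)] One of the following holds.
\begin{itemize}
\item[(a)] The maps $f_\theta$ extend to uniformly bounded holomorphic maps on a common neighborhood of $\sfX$ in $\CC^d$, and $\inf_{\theta\in\Theta,\,x\in K}|\det Df_\theta(x)|>0$.
\item[(b)] The maps $f_\theta$ are affine, of arbitrary rank.
\end{itemize}
\end{description}
\medskip

\noindent For finite $\Theta$, condition (a) says that the maps are real analytic and have no critical point on $K$. We call the system \emph{nondegenerate} if (a) holds and no nonzero real analytic function on a connected neighborhood of $\sfX$ vanishes on $K$. Put $K^*=\sfX$ for a nondegenerate system, and $K^*=K$ otherwise. Initial laws will be concentrated on $K^*$. Some such restriction is needed, as the map $x\mapsto x/2$ and the set $\{x>0\}$ show.

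A set is \emph{tame} if it is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{DMM}. Thus, tame sets are built by finitely many products, Boolean operations and projections from semialgebraic sets, the graph of $\exp$, and graphs of real analytic functions restricted to compact cubes. A function is tame if its graph is. A family $\{A_w\}$, indexed by a tame set of parameters, is tame if $\{(w,x):x\in A_w\}$ is tame, and similarly for families of functions.

\medskip
\begin{description}
\item[(A3)] The set $\sfY$ and the function $h_0$ are tame, and $\{\LL_h:h\in\HH\}$ is a tame family.
\end{description}
\medskip

\noindent This covers the $0$--$1$ loss for polynomial threshold functions of a given degree, decision trees of a given size, and networks of a given architecture with ReLU, sigmoid or softmax units (see \cite{Kra}). The weights need not be bounded.

An $\varepsilon$-approximate empirical risk minimizer is a measurable choice $\hat h_n^\varepsilon\in\HH$ with $\hat\er_n(\hat h_n^\varepsilon)\le\inf_{h}\hat\er_n(h)+\varepsilon$. Our main result is the following.

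\begin{theorem}\label{TM}
Assume (A1)--(A3). There are $C,c>0$ such that the following hold for every law $\mu$ on $K^*$, every $n\ge1$, and all $\varepsilon,\delta\in(0,1)$.
\begin{itemize}
\item[(i)] We have
$$\Prob^\mu\Bigl(\sup_{h\in\HH}|\hat\er_n(h)-\er_\nu(h)|>\varepsilon\Bigr)\le C\E^{-cn\varepsilon^2}.$$
In particular, $\er_\nu(\hat h_n^\varepsilon)\le\opt_\nu(\HH)+3\varepsilon$ with probability at least $1-C\E^{-cn\varepsilon^2}$.
\item[(ii)] Suppose that $h^*\in\HH$ attains $\opt_\nu(\HH)$ and that, for some $B>0$ and $\beta\in(0,1]$,
$$\nu(|\LL_h-\LL_{h^*}|)\le B\bigl(\er_\nu(h)-\opt_\nu(\HH)\bigr)^\beta\qquad\forall h\in\HH.$$
Then, with $\Prob^\mu$-probability at least $1-\delta$,
$$\er_\nu(\hat h_n^\varepsilon)-\opt_\nu(\HH)\le C'\Bigl(\varepsilon+\Bigl(\frac{\log(3n/\delta)}{n}\Bigr)^{1/(2-\beta)}\Bigr),$$
where $C'$ does not depend on $\mu,n,\varepsilon,\delta$.
\item[(iii)] Under $\Prob^\pi$, the process $\{\sqrt n(\hat\er_n(h)-\er_\nu(h))\}_{h\in\HH}$ converges weakly in $\ell^\infty(\HH)$ to a tight centered Gaussian process.
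\end{itemize}
\end{theorem}

The condition in (ii) holds with $B=\beta=1$ when $\er_\nu(h^*)=0$. Part (i) also gives a bound of the form sought in \cite{San}. Indeed, by Khintchine's inequality, the Rademacher complexity $\mathcal R_n$ of the loss class along the stationary trajectory is at least $\nu(|\LL_h-\LL_{\bar h}|)/\sqrt{8n}$ for all $h,\bar h\in\HH$. So, unless all losses agree $\nu$-a.e., the expected sample error is $O(\mathcal R_n)$.

Theorem \ref{TM} rests on the following substitute for convergence in total variation.

\begin{theorem}\label{TE}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] For every tame family $\mathscr C$ of subsets of $\R^d$ there are $C,c>0$ such that
$$\sup_{x\in K^*}\,\sup_{A\in\mathscr C}|\mathcal P^k(x,A)-\pi(A)|\le C\E^{-ck}\qquad\forall k\ge0.$$
\item[(ii)] If the system is nondegenerate, there are $C>0$ and $\alpha\in(0,1]$ such that, for every nonzero polynomial $q$ and every $\varepsilon>0$,
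$$\pi\bigl(\{x:\dist(x,\{z\in\CC^d:q(z)=0\})<\varepsilon\}\bigr)\le C\deg(q)\,\varepsilon^\alpha.$$
\end{itemize}
\end{theorem}

Part (i) holds even if $\pi$ charges the boundary of $A$. In part (ii), $C$ and $\alpha$ do not depend on the degree. This lets us make the dependence on the hypothesis class explicit.

\begin{theorem}\label{TQ}
Assume (A1), and let the system be nondegenerate. Let $\sfY=\{0,1\}$, let $\LL$ be the $0$--$1$ loss, and let $h_0$ be tame. There is a constant $C$, depending only on the system and on $h_0$, with the following property. Suppose that $\HH=\{h_w:w\in\R^W\}$, where $h_w(x)$ is a fixed function of the signs of $s$ real polynomials in $(w,x)$ of degree at most $\Delta$, and $W,s,\Delta\ge1$. Put $\Lambda=\log(3s\Delta)$. Then, for every initial law, every $n\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sup_{h\in\HH}|\hat\er_n(h)-\er_\nu(h)|\le C\sqrt{\frac{\Lambda\,(W\Lambda+\log(1/\delta))}{n}}.$$
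\end{theorem}

The standard bound on the VC dimension of such a class is $O(W\Lambda)$ \cite{GJ}. Relative to the resulting i.i.d.\ bound, dependence costs a factor $O(\Lambda)$ in the sample size.

Our last result shows that analyticity cannot be replaced by infinite differentiability, whatever algorithm is used.

\begin{theorem}\label{TL}
Let $\sfX=[0,1]\times[-1,1]$, let $\HH=\{x\mapsto\one_{\{x_2>t\}}:t\in\R\}$, and let $\LL$ be the $0$--$1$ loss. Let $\vartheta_n$ be uniform on $\{0,1\}$. Fix a sequence $a_n\to0$ and a learning algorithm $\mathcal A$, which may be randomized and may return classifiers outside $\HH$. Then there are $h_0\in\HH$ and $C^\infty$ diffeomorphisms $f_0,f_1$ of $\R^2$, mapping $\sfX$ into itself, with Lipschitz constants at most $1/2$ and Jacobian determinants equal to $1/9$, such that for $Y_n=h_0(X_n)$,
$$\Ex^\pi\bigl[\er_\nu(\mathcal A(Z_0,\dots,Z_{n-1}))\bigr]\ge a_n\qquad\text{for infinitely many }n.$$
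\end{theorem}

For analytic maps with the same properties, Theorem \ref{TM}(ii) gives the rate $\log n/n$.

We outline the proof of Theorem \ref{TE} in case (a). Instead of pushing the state forward, we pull the decision boundary back. The maps need not be conformal, so the pulled-back boundary is distorted without bound. We measure its complexity by the growth of the logarithm of a defining function between two fixed complex neighborhoods of $K$. These growths telescope along the iteration. Their sum over $k$ steps is $o(k)$, because Lelong numbers vanish $\pi$-a.e. It follows that the expected complexity is halved within a bounded number of steps, however large it was at the start. Once it is small, the boundary misses $K$.

\begin{example}[Images]
Any finite family of affine contractions satisfies (A1) and (A2) on a large ball. The pieces of the attractor may overlap arbitrarily, and singular maps, such as the one that draws the stem of Barnsley's fern, are allowed. This covers the image generators of \cite{DF} that motivate \cite{San}, and the non-mixing Bernoulli autoregressions of \cite{And}.
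\end{example}

\begin{example}[Recurrent networks]
Let $f_\theta(x)=\tanh(Ax+b_\theta)$ on $[-1,1]^d$, where $A$ is invertible, $\|A\|<1$, and the vectors $b_\theta$ are bounded. Then (A1) and (A2)(a) hold. Theorem \ref{TM} applies to any tame classifier trained on the hidden states, including when the inputs are drawn from a finite alphabet.
\end{example}

\begin{example}[Stochastic gradient descent]
Let $f_\theta(x)=x-\eta\nabla g_\theta(x)$ for finitely many real analytic functions $g_\theta$ on $\R^d$ with $0<aI\le\nabla^2g_\theta\le bI$, and let $0<\eta<1/b$. Then (A1) and (A2)(a) hold on a large ball. Regularized logistic regression on a finite dataset is an instance.
\end{example}

\begin{remark}
Our constants come from compactness arguments, and their dependence on the system is not explicit. We do not know whether Theorem \ref{TM} holds for non-affine analytic maps with critical points on $K$.
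\end{remark}

\section{Literature review}\label{S3}

Rates for VC classes and Rademacher bounds are known for $\beta$-mixing processes \cite{Yu,MR} and for regenerative Markov chains \cite{BP}. Under ergodicity alone, VC classes satisfy a uniform law of large numbers \cite{AN}, but with no rate. For chains that are only contractive, the concentration and learning bounds of \cite{DeF,SS,San} concern Lipschitz functions.

We take the problem from \cite{San}, but use none of its estimates. Lemma 4.2 there bounds the expected sample error of the stationary chain by $2\mathcal R_n$, and this step needs independence. Consider the chain on $\{0,1\}$ that keeps its state with probability $\ell$ and otherwise tosses a fair coin, with losses $z$ and $1-z$. Then $2\mathcal R_n\le n^{-1/2}$, whereas for fixed $n$ the expected sample error tends to $1/2$ as $\ell\to1$.

The closest results on discontinuous functions are the limit theorems in \cite{WS,DP,BHS,DDT}. When applied to contractive iterations, they take the regularity of $\pi$ near the discontinuities as a hypothesis. For instance, Dehling, Durieu and Tusche \cite{DDT} assume a logarithmic modulus of continuity of the distribution function for rectangles, and a bounded density for Euclidean balls and ellipsoids. For monotone maps and order intervals, the splitting method of Dubins and Freedman \cite{DuF} and Bhattacharya and Lee \cite{BL} avoids such hypotheses. Our treatment of affine maps is a splitting argument of this kind, with tameness in place of monotonicity.

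Non-concentration of $\pi$ has been studied in fractal geometry. Power bounds near hyperplanes were proved in \cite{KLW} for self-similar measures under the open set condition. Power bounds for balls hold for very general random diffeomorphisms \cite{GKM}. B\'enard, He and Zhang \cite{BHZ} treat neighborhoods of algebraic varieties for irreducible self-similar measures, and Banaji and Yu \cite{BY} prove related estimates for compact families of analytic functions. Theorem \ref{TE}(ii) allows nonlinear, nonconformal maps and is uniform in the degree.

Several of our steps adapt known ideas. The rescaling argument in Lemma \ref{Lnull} is familiar for conformal systems; see \cite{FR} for a recent version. Compactness of plurisubharmonic functions and Lelong numbers are standard tools for pulling back hypersurfaces in complex dynamics \cite{DS}. Lemma \ref{Lbr} is a form of the cutting lemma \cite{CGS}. Lemma \ref{Lbe} combines the martingale approximation of \cite{GL} with the moment argument of Kac and Khas'minskii. Theorem \ref{TL} combines almost invariant sets, as in \cite{Kre}, with the infinite binary search used for lower bounds in universal learning \cite{Bou}.

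\section{Proof of Theorem \ref{TE}}\label{S4}

Throughout, $C$ and $c$ are positive constants that may change from line to line. We use the following basic facts about tame sets \cite{vdD}. They are Borel. Tameness is preserved by first-order constructions, such as closures, suprema and compositions. The boundary of a tame subset of $\R^m$ has dimension less than $m$. A tame set of dimension $m$ is locally an $m$-dimensional $C^1$ submanifold outside a tame subset of smaller dimension. Tame families have finite VC dimension. We also need three deeper results.

\begin{itemize}
\item[(T1)] \cite[Section 5]{PW} Given $p\ge1$ and a uniformly bounded tame family of subsets of $\R^m$ of dimension less than $m$, there is $C$ such that each member is covered by the images of at most $C$ maps $(0,1)^{m-1}\to\R^m$ of $C^p$ norm at most $C$.
\item[(T2)] \cite{vdDL,KPV} A Hausdorff limit of members of a uniformly bounded tame family of compact sets of dimension less than $m$ is tame and has dimension less than $m$.
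\item[(T3)] \cite[Section 2]{CGS} For every tame relation $R(w,z)$ there are a tame family $\mathscr D$ and a constant $C$ with the following property. For every nonempty finite set $S$ of points $z$, the $w$-space is covered by at most $C|S|^C$ members of $\mathscr D$, on each of which $R(\cdot,z)$ has constant truth value for every $z\in S$.
\end{itemize}

\noindent We use two classical facts about plurisubharmonic (psh) functions, which by convention are not identically $-\infty$ on any component of their domain. Here $\bar D(x,\rho)$ denotes a closed coordinate ball.

\begin{itemize}
\item[(P1)] \cite[Chapters III and IV]{Hor} A sequence of psh functions $u_i\le0$ on a connected complex manifold either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a psh function $u$. Along such a subsequence, $\limsup_i\max_Fu_i\le\max_Fu$ for every compact $F$.
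\item[(P2)] \cite{Hor,Siu} For psh $u$, the function $\max_{\bar D(x,\rho)}u$ is nondecreasing and convex in $\log\rho$. Its ratio to $\log\rho$ tends, as $\rho\to0$, to the Lelong number $\mathrm{Lel}(u,x)$. For $c>0$, the set $\{x:\mathrm{Lel}(u,x)\ge c\}$ is analytic and of positive codimension (Siu's theorem).
\end{itemize}

Under (A2), $\ell$ is bounded, so (A1) gives $\sigma\in(0,1]$ with $\Ex[\ell(\vartheta_1)^\sigma]<1$. Put $G_k=f_{\vartheta_1}\circ\dots\circ f_{\vartheta_k}$. Then $G_k(x)$ has law $\mathcal P^k(x,\cdot)$, and Markov's inequality yields
\begin{equation}\label{diam}
\Prob(\diam G_k(\sfX)\ge\E^{-ck})\le C\E^{-ck}.
\end{equation}
The nested sets $G_k(\sfX)$ therefore shrink to a point $\xi$, whose law is $\pi$. For every finite stopping time $T$ we have $\xi=G_T(\xi')$, where $\xi'$ has law $\pi$ and is independent of $(T,\vartheta_1,\dots,\vartheta_T)$.

By invariance, the closed set $f_\theta^{-1}(K)$ has full measure for almost every $\theta$. After discarding a null set, we may assume that $f_\theta(K)\subseteq K$ for all $\theta$. Since $\inf_{x\in K}\pi(B(x,\varepsilon/2))>0$, it follows from \eqref{diam} that for every $\varepsilon>0$ there is $k_1$ with
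\begin{equation}\label{reach}
\inf_{x\in K}\Prob\bigl(G_{k_1}(\sfX)\subseteq B(x,\varepsilon)\bigr)>0.
\end{equation}

We assume (A1) and (A2)(a) up to and including Lemma \ref{Ltube}. The first step is to find the complex manifold that carries $K$.

\begin{lemma}\label{Lman}
There are $0\le m\le d$, $r_1>0$ and a holomorphic submersion $H$ from $\{z\in\CC^d:\dist(z,K)<r_1\}$ to $\CC^{d-m}$ such that $M=H^{-1}(0)$ contains $K$ and has the following property.
\begin{itemize}
\item[(U)] If $O\subseteq M$ is open, connected and meets $K$, then every holomorphic function on $O$ that vanishes on $K\cap O$ is identically zero.
\end{itemize}
If the system is nondegenerate, then $m=d$.
\end{lemma}

\begin{proof}
Let $m$ be the least dimension of a complex analytic subset $E$ of an open set in $\CC^d$ such that $E$ contains a nonempty relatively open subset of $K$. The singular locus of $E$ has smaller dimension. Hence this subset of $K$ contains a regular point of $E$, and by minimality $E$ has dimension $m$ there. So there are a ball $B_0\subset\CC^d$ centered in $K$ and a holomorphic submersion $H_0:B_0\to\CC^{d-m}$ vanishing on $K\cap B_0$.

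By \eqref{reach}, some composition $G$ of the maps sends $\sfX$ into $B_0$. Then $H=H_0\circ G$ is holomorphic on a convex complex neighborhood of $\sfX$, vanishes on $K$, and is a submersion near $K$. If (U) failed, the zero set in question would contradict the minimality of $m$. If $m<d$, the real or imaginary part of a coordinate of $H$ is a nonzero real analytic function near $\sfX$ that vanishes on $K$.
\end{proof}

If $m=0$, then $K$ is finite. We postpone this case to Lemma \ref{Lcross} and assume that $m\ge1$. Let $\D_M$ be the path metric on $M$ induced by the Euclidean metric, and let $B_M(x,t)$ be its open balls.

Let $\tilde\ell=\ell+\eta$, with $\eta>0$ so small that $\Ex[\tilde\ell(\vartheta_1)^\sigma]<1$. By Cauchy's estimates and (A2)(a), there are $\lambda\in(0,1)$ and $0<r<r_1/2$ such that, for all $\theta$ and all $z\in\CC^d$ with $\dist(z,K)<2r$,
$$\|Df_\theta(z)\|\le\tilde\ell(\theta),\qquad\|Df_\theta(z)^{-1}\|\le1/\lambda,\qquad\dist(f_\theta(z),K)<r_1.$$
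For $x\in K$, property (U) applied to the coordinates of $H\circ f_\theta$ shows that $f_\theta$ maps $B_M(x,2r)$ into $M$. It does so locally biholomorphically. Consequently,
\begin{equation}\label{balls}
B_M(f_\theta(x),\lambda t)\subseteq f_\theta(B_M(x,t))\subseteq B_M(f_\theta(x),\tilde\ell(\theta)t),\qquad x\in K,\ 0<t\le r.
\end{equation}
For the first inclusion, lift a path of length less than $\lambda t$ starting at $f_\theta(x)$. Every partial lift from $x$ has length less than $t$, so it stays in the compact set $\{\D_M(x,\cdot)\le r\}$ and can be continued.

Next, we pass from contraction on average to uniform contraction. Put
$$\Omega=\{z\in M:\D_M(z,K)<r\},\qquad\Omega'=\{z\in M:\D_M(z,K)\le r/2\}.$$
The set $\Omega'$ is compact. The set $\Omega$ has finitely many components, each of positive $\pi$-measure. Let $\Omega(x)$ denote the component containing $x$. Define $T_0=0$ and
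$$T_{k+1}=\min\{j>T_k:\tilde\ell(\vartheta_{T_k+1})\cdots\tilde\ell(\vartheta_j)\le1/2\}.$$
The increments are i.i.d., and $\Prob(T_1>j)\le2^\sigma\Ex[\tilde\ell(\vartheta_1)^\sigma]^j$. Let
$$\gamma_k=f_{\vartheta_{T_{k-1}+1}}\circ\dots\circ f_{\vartheta_{T_k}},\qquad\Gamma_k=\gamma_1\circ\dots\circ\gamma_k=G_{T_k}.$$
By minimality of $T_1$, all the products $\tilde\ell(\vartheta_j)\cdots\tilde\ell(\vartheta_{T_1})$, $1\le j\le T_1$, are at most $1$. So \eqref{balls} can be iterated. It shows that the $\gamma_k$ are i.i.d.\ open holomorphic self-maps of $\Omega$ with $\gamma_k(\Omega)\subseteq\Omega'$, and that
\begin{equation}\label{balls2}
B_M(\Gamma_k(x),\lambda^{T_k}t)\subseteq\Gamma_k(B_M(x,t))\subseteq B_M(\Gamma_k(x),2^{-k}t),\qquad x\in K,\ 0<t\le r.
\end{equation}
In particular, $\Gamma_k(\Omega)$ shrinks to $\xi$ almost surely.

\begin{lemma}\label{Lnull}
An analytic subset of positive codimension in an open subset of $M$ is $\pi$-null.
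\end{lemma}

\begin{proof}
By a countable covering, it suffices to consider $E=\{g=0\}$, where $g\not\equiv0$ is bounded and holomorphic on a coordinate ball. Suppose that $\pi(E)>0$. By L\'evy's zero--one law, $\pi(\Gamma_k^{-1}(E))\to1$ almost surely on $\{\xi\in E\}$. Fix an outcome for which $\xi\in E$, this convergence holds, $T_k=O(k)$, and $\Gamma_k(\Omega)$ shrinks to $\xi$.

For large $k$, the function $g_k=g\circ\Gamma_k$ is defined on $\Omega$. Put $b_k=\sup_\Omega|g_k|$. Since $g$ vanishes to finite order at $\xi$, \eqref{balls2} gives $b_k\ge\E^{-O(k)}$. So, for some $c>0$ and infinitely many $k$,
$$\sup_{\Omega'}|g_k|\ge b_{k+1}\ge cb_k.$$
By Montel's theorem, a subsequence of $g_k/b_k$ converges locally uniformly on $\Omega$ to some $g_\infty\not\equiv0$. On the other hand, $\pi(|g_k|/b_k)\le1-\pi(\Gamma_k^{-1}(E))\to0$. Thus $g_\infty$ vanishes on $K$, contradicting (U).
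\end{proof}

For a psh function $u$ on $\Omega$ that is bounded above, define
$$S(u)=\int\sup_{\Omega(x)}u\ \pi(\D x),\qquad N(u)=\int\Bigl(\sup_{\Omega(x)}u-\sup_{\Omega(x)\cap\Omega'}u\Bigr)\pi(\D x),$$
and, for $x\in K$ and $t\ge0$,
$$R_u(x,t)=\sup_{\Omega(x)}u-\sup_{B_M(x,r\E^{-t})}u.$$
The quantity $N(u)$ is the complexity mentioned in Section \ref{S2}.

\begin{lemma}\label{Llel}
There are a constant $C$ and a function $\omega$ with $\omega(t)/t\to0$ as $t\to\infty$, both independent of $u$, such that
$$R_u(x,t)\le C(1+t)N(u)\qquad\text{and}\qquad\int R_u(x,t)\,\pi(\D x)\le\omega(t)N(u).$$
\end{lemma}

\begin{proof}
Fix a component $\Omega_0$. Let $\mathscr U$ be the set of psh functions $u\le0$ on $\Omega_0$ with $\max_{\Omega_0\cap\Omega'}u\ge-1$. For general $u$ and any $b>N(u)/\pi(\Omega_0)$, the function $(u-\sup_{\Omega_0}u)/b$ belongs to $\mathscr U$. It therefore suffices to prove both bounds on $K\cap\Omega_0$, for $u\in\mathscr U$, with $N(u)$ replaced by $1$. By (P1), $\mathscr U$ is relatively compact in $L^1_{\rm loc}$.

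Cover $K\cap\Omega_0$ by finitely many compact subsets, each lying in a chart of $\Omega_0$, and let $F$ be one of them. Choose $\rho>0$ so that, for $x\in F$ and $t\ge0$, the ball $\bar D(x,2\rho)$ lies in the chart and $\bar D(x,\rho\E^{-t})\subseteq B_M(x,r\E^{-t})$. Then
$$R_u(x,t)\le\phi_u(x,t):=-\max_{\bar D(x,\rho\E^{-t})}u.$$
By (P2), $\phi_u(x,\cdot)$ is nonnegative, nondecreasing and concave, and $\phi_u(x,t)/t$ decreases to $\mathrm{Lel}(u,x)$. Moreover, $\phi_u(x,1)$ is at most the average of $|u|$ over $\bar D(x,\rho/\E)$, which is bounded uniformly over $u\in\mathscr U$ and $x\in F$. This proves the first bound.

If $u_i\to u$ in $L^1_{\rm loc}$, then $\phi_{u_i}(x,t)\to\phi_u(x,t)$. One inequality is (P1). For the other, the essential supremum over a ball is lower semicontinuous under $L^1$ convergence. For a psh function it equals the maximum over the closed ball, by the sub-mean inequality and the continuity in the radius given by (P2).

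Suppose that the second bound fails. Then, for one of the sets $F$, there are $c>0$, $t_i\to\infty$ and $u_i\in\mathscr U$ with $\int_F\phi_{u_i}(x,t_i)\,\pi(\D x)\ge ct_i$. We may assume that $u_i\to u$ in $L^1_{\rm loc}$. For fixed $t\ge1$, monotonicity of $\phi_{u_i}(x,t)/t$ and dominated convergence give $\int_F\phi_u(x,t)\,\pi(\D x)\ge ct$. Letting $t\to\infty$, we get $\int_F\mathrm{Lel}(u,x)\,\pi(\D x)\ge c$. But $\mathrm{Lel}(u,\cdot)=0$ $\pi$-a.e., by Siu's theorem and Lemma \ref{Lnull}.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{Lhalf}
There is $k_0\ge1$ such that, for every psh function $u$ on $\Omega$ that is bounded above,
$$\frac1{k_0}\sum_{j=0}^{k_0-1}\Ex[N(u\circ\Gamma_j)]\le\frac12N(u).$$
\end{lemma}

\begin{proof}
The maps $\Gamma_j$ are open and holomorphic, so each $u\circ\Gamma_j$ is psh and bounded above. Put $t_k=T_k\log(1/\lambda)$. Writing $\xi=\Gamma_k(\xi')$ and using \eqref{balls2}, we obtain
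\begin{equation}\label{low}
\Ex[S(u\circ\Gamma_k)]=\Ex\Bigl[\sup_{\Gamma_k(\Omega(\xi'))}u\Bigr]\ge S(u)-\Ex[R_u(\xi,t_k)]>-\infty.
\end{equation}
On the other hand, $\gamma_1(\Omega(x))\subseteq\Omega(\gamma_1(x))\cap\Omega'$, and $\gamma_1(x)$ has law $\pi$ when $x$ is drawn independently from $\pi$. Hence $\Ex[S(u\circ\gamma_1)]\le S(u)-N(u)$. Apply this to $u\circ\Gamma_j$, conditionally on $\Gamma_j$, and sum over $j<k$. Together with \eqref{low}, this gives
$$\sum_{j=0}^{k-1}\Ex[N(u\circ\Gamma_j)]\le S(u)-\Ex[S(u\circ\Gamma_k)]\le\Ex[R_u(\xi,t_k)].$$
Let $\bar t_k=2k\Ex[t_1]$. Since $R_u(x,t)$ is nondecreasing in $t$, Lemma \ref{Llel} bounds the right-hand side by
$$\Bigl(\omega(\bar t_k)+C\,\Ex\bigl[(1+t_k)\one_{\{t_k>\bar t_k\}}\bigr]\Bigr)N(u).$$
The factor in parentheses does not depend on $u$, and it is $o(k)$ because $t_k/k\to\Ex[t_1]$ in $L^1$.
\end{proof}

\begin{lemma}\label{Ltube}
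There are $C>0$ and $\alpha\in(0,1]$ such that, for every bounded holomorphic function $g$ on $\Omega$ that vanishes identically on no component, and every $\varepsilon>0$,
$$\pi\bigl(\{x:\D_M(x,\{g=0\})<\varepsilon\}\bigr)\le C\bigl(1+N(\log|g|)\bigr)\varepsilon^\alpha.$$
\end{lemma}

\begin{proof}
First, there is $c_0>0$ such that $N(\log|g|)\ge c_0$ whenever such a $g$ has a zero in $\Omega'$. Otherwise, on some component $\Omega_0$, there would be functions $g_i$ with a zero in $\Omega_0\cap\Omega'$, with $\sup_{\Omega_0}|g_i|=1$, and with $\max_{\Omega_0\cap\Omega'}|g_i|\to1$. A locally uniform limit would attain its maximum modulus $1$ and also have a zero, which is impossible.

Let $J_1,J_2,\dots$ be i.i.d.\ uniform on $\{0,\dots,k_0-1\}$ and independent of the maps. Put $j_i=J_1+\dots+J_i\le ik_0$. By Lemma \ref{Lhalf} and induction,
$$\Ex[N(\log|g\circ\Gamma_{j_i}|)]\le2^{-i}N(\log|g|).$$
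The sets $\Gamma_k(\Omega')$ decrease in $k$. So, if $g$ has a zero in $\Gamma_{ik_0}(\Omega')$, then $g\circ\Gamma_{j_i}$ has a zero in $\Omega'$. By Markov's inequality, this has probability at most $2^{-i}N(\log|g|)/c_0$. By \eqref{balls2}, $\Gamma_k(\Omega')$ contains $B_M(\xi,\lambda^{T_k}r/2)$. Choosing $b>0$ with $\Ex[\lambda^{-bT_1}]<\infty$, we conclude that
\begin{align*}
\Prob\bigl(\D_M(\xi,\{g=0\})<\varepsilon\bigr)&\le2^{-i}N(\log|g|)/c_0+\Prob\bigl(\lambda^{T_{ik_0}}r/2<\varepsilon\bigr)\\
&\le2^{-i}N(\log|g|)/c_0+(2\varepsilon/r)^b\,\Ex[\lambda^{-bT_1}]^{ik_0}.
\end{align*}
For $\varepsilon<1$, take $i=\lfloor c\log(1/\varepsilon)\rfloor$ with $c$ small. For $\varepsilon\ge1$ there is nothing to prove.
\end{proof}

We apply this to polynomials in local coordinates. For each $x_0\in K$ there are a coordinate projection $L:\CC^d\to\CC^m$, a radius $\rho>0$, and a holomorphic map $\psi$ from the complex ball $B(Lx_0,4\rho)$ onto an open neighborhood of $x_0$ in $M$, contained in $\Omega'$, with $L\circ\psi=\mathrm{id}$. Finitely many of the sets $K_0=K\cap\psi(B(Lx_0,\rho))$ cover $K$.

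Let $q$ be a nonconstant polynomial on $\CC^m$. Put $g=q\circ L$ on $\Omega(x_0)$ and $g=1$ on the other components. Bernstein's inequality states that
$$\sup_{B(Lx_0,\bar\rho)}|q|\le(\bar\rho/\rho)^{\deg q}\sup_{B(Lx_0,\rho)}|q|,\qquad\bar\rho\ge\rho.$$
Since $\Omega$ is bounded, this gives $N(\log|g|)\le C\deg q$. As $\psi$ is Lipschitz from $B(Lx_0,3\rho)$ to $(M,\D_M)$, Lemma \ref{Ltube} yields
\begin{equation}\label{poly}
\pi\bigl(\{x\in K_0:\dist(Lx,\{q=0\})<\varepsilon\}\bigr)\le C\deg(q)\,\varepsilon^\alpha\qquad\forall\varepsilon>0.
\end{equation}

We now turn to tame sets. For a Borel set $A\subseteq\R^d$, define
$$\kappa_k(A)=\sup_{x\in K^*}\Prob\bigl(\one_A(G_k(x))\ne\one_A(\xi)\bigr).$$

\begin{lemma}\label{Lcross}
Assume (A1) and (A2). For every tame family $\mathscr C$ there are $C,c>0$ such that $\kappa_k(A)\le C\E^{-ck}$ for all $A\in\mathscr C$ and $k\ge0$.
\end{lemma}

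\begin{proof}
\emph{Case (a).} If $m=0$, then $K^*=K$ is finite and the claim follows from \eqref{diam}. Let $m\ge1$, and fix one of the charts above. For $A\in\mathscr C$, let $S_A$ be the boundary in $\R^m$ of
\begin{equation}\label{SA}
\{v\in\R^m:|v-Lx_0|<3\rho,\ \psi(v)\in A\}.
\end{equation}
The sets $S_A$ form a uniformly bounded tame family of compact sets of dimension less than $m$.

Let $x\in K_0$ and $\bar x\in K^*$ satisfy $|x-\bar x|<\varepsilon$. If $\varepsilon$ is below a constant depending only on the chart, then $\bar x\in\psi(B(Lx_0,2\rho))$. If moreover $\one_A(x)\ne\one_A(\bar x)$, the real segment from $Lx$ to $L\bar x$ meets $S_A$, and so $\dist(Lx,S_A)<\varepsilon$. In view of \eqref{diam}, it remains to show that
\begin{equation}\label{tametube}
\sup_{A\in\mathscr C}\pi\bigl(\{x\in K_0:\dist(Lx,S_A)<\varepsilon\}\bigr)\le C\varepsilon^{\alpha/2},\qquad0<\varepsilon<1.
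\end{equation}

Apply (T1) with $p\ge2m/\alpha$. Divide $(0,1)^{m-1}$ into at most $C\varepsilon^{-(m-1)/p}$ cubes of side at most $\varepsilon^{1/p}$. On each cube, each parametrizing map is within $C\varepsilon$ of a polynomial map $P:\R^{m-1}\to\R^m$ of degree at most $p$. The image of $P$ lies in the zero set of a nonzero polynomial of degree at most $e=e(m,p)$. Indeed, $q\mapsto q\circ P$ is a linear map from a space of dimension $\binom{e+m}{m}$ to one of dimension $\binom{ep+m-1}{m-1}$, and so has a nontrivial kernel for large $e$. Multiplying these polynomials, we find that $S_A$ is within $C\varepsilon$ of the zero set of a nonzero polynomial of degree at most $C\varepsilon^{-\alpha/2}$. Now \eqref{poly} gives \eqref{tametube}.

\emph{Case (b).} We may assume that $K^*=K$, since otherwise case (a) applies. Enlarge $\mathscr C$ to the family of all preimages of its members under affine self-maps of $\R^d$. This family is still tame. We claim that there is $\varepsilon>0$ such that, for every $A\in\mathscr C$, the function $\one_A$ is constant on $K\cap B(x,\varepsilon)$ for some $x\in K$.

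Let $m$ now be the least dimension of a tame set $E$ containing a nonempty relatively open subset of $K$. If $m=0$, then $K$ has an isolated point and the claim is clear. Otherwise, by minimality, this subset of $K$ contains a point $x_0$ near which $E$ is an $m$-dimensional $C^1$ submanifold. So there are a coordinate projection $L$ and a tame $C^1$ map $\psi$ from a real ball $B(Lx_0,4\rho)$ onto a neighborhood of $x_0$ in $E$, with $L\circ\psi=\mathrm{id}$. Define $S_A$ as the boundary of \eqref{SA}.

If the claim fails, there are $A_i\in\mathscr C$ such that $\one_{A_i}$ is nonconstant on $K\cap B(x,1/i)$ for every $x\in K$. Let $K_1$ be a sufficiently small relatively open neighborhood of $x_0$ in $K$. The segment argument above gives $\dist(Lx,S_{A_i})\le1/i$ for all $x\in K_1$ and all large $i$. Along a subsequence, $S_{A_i}$ has a Hausdorff limit $S$, and $S\supseteq L(K_1)$. By (T2), $\psi(S)$ is a tame set of dimension less than $m$. It contains $K_1$, contradicting the minimality of $m$. This proves the claim.

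Since $G_k^{-1}(A)\in\mathscr C$, the claim and \eqref{reach} give $k_1$ and $c>0$ such that, conditionally on $\vartheta_1,\dots,\vartheta_k$, the function $\one_A\circ G_{k+k_1}$ is constant on $K$ with probability at least $c$. Once $\one_A\circ G_k$ is constant on $K$, it remains so for larger $k$. As $\xi\in G_k(K)$, we get $\kappa_k(A)\le(1-c)^{\lfloor k/k_1\rfloor}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TE}]
For $x\in K^*$ we have $|\mathcal P^k(x,A)-\pi(A)|\le\kappa_k(A)$, so (i) follows from Lemma \ref{Lcross}. For a nondegenerate system, $m=d$ and $L$ is the identity. Summing \eqref{poly} over the charts gives (ii).
\end{proof}

\section{Proofs of Theorems \ref{TM} and \ref{TQ}}\label{S5}

The process $\{Z_n\}_{n\ge0}$ is a Markov chain on $K^*\times\sfY$ with invariant measure $\nu$. Let $\mathcal Q$ be its transition operator. For a bounded measurable $\varphi$, put
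$$\Dn\varphi=\frac1n\sum_{i=0}^{n-1}\varphi(Z_i)-\nu(\varphi),\qquad\tau(\varphi)=\sum_{k\ge0}\,\sup_{K^*\times\sfY}|\mathcal Q^k\varphi-\nu(\varphi)|.$$
Note that $\tau$ is subadditive and absolutely homogeneous. If $0\le\varphi\le1$, then writing $\varphi=\int_0^1\one_{\{\varphi>v\}}\D v$ and conditioning on $\zeta_k$ gives
\begin{equation}\label{tau}
\tau(\varphi)\le1+\sum_{k\ge1}\sup_{\zeta,v}\kappa_k\bigl(\{x:\varphi(x,h_0(x,\zeta))>v\}\bigr).
\end{equation}
By Lemma \ref{Lcross}, $\tau$ is therefore bounded on every tame family of $[0,1]$-valued functions. All suprema below are suprema of jointly Borel functions over Borel parameter sets, and so are universally measurable.

A \emph{bracket} is a set $\{\varphi:\varphi^-\le\varphi\le\varphi^+\}$ with $[0,1]$-valued endpoints $\varphi^\pm$. Its \emph{width} is $\nu(\varphi^+-\varphi^-)$. Given $V,\tau_0\ge1$, we say that a class has property $\mathrm B(V,\tau_0)$ if, for each $j\ge0$, it is covered by at most $\E^{V(j+1)}$ brackets of width at most $2^{-j}$ whose endpoints satisfy $\tau(\varphi^\pm)\le\tau_0$.

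\begin{lemma}\label{Lbr}
Assume (A1)--(A3). Every tame family $\{\varphi_w\}$ of $[0,1]$-valued functions has property $\mathrm B(V,\tau_0)$ for some $V$ and $\tau_0$.
\end{lemma}

\begin{proof}
Apply (T3) to the relation $v<\varphi_w(z)$ between $w$ and $(z,v)$. We may assume that the members of $\mathscr D$ are nonempty subsets of the parameter set. For $D\in\mathscr D$, put
$$\varphi_D^-=\inf_{w\in D}\varphi_w,\qquad\varphi_D^+=\sup_{w\in D}\varphi_w,\qquad E_D=\{(z,v):\varphi_D^-(z)<v<\varphi_D^+(z)\}.$$
These are tame families. So $\tau(\varphi_D^\pm)$ is bounded, and $\{E_D\}$ has finite VC dimension. By the Vapnik--Chervonenkis theorem for i.i.d.\ samples from $\nu\otimes\mathrm{Leb}_{[0,1]}$, there is a set $S$ of at most $C4^j$ points that meets every $E_D$ of measure greater than $2^{-j}$.

Take the cover given by (T3) for $S$. For each of its members $D$, the set $E_D$ misses $S$, because the relation is nonconstant on $D$ at any point of $E_D$. Hence $\nu(\varphi_D^+-\varphi_D^-)\le2^{-j}$.
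\end{proof}

\begin{lemma}\label{Lbe}
Let $0<p\le\tau_0$. Suppose that $|\varphi|\le\chi$, $\nu(\chi)\le p$, and $\tau(\varphi),\tau(\chi)\le\tau_0$. Then, with a universal constant $C$, for every law $\mu$ on $K^*$ and every $t\ge1$,
$$\Prob^\mu\Bigl(|\Dn\varphi|>C\sqrt{p\tau_0t/n}+C\tau_0t/n\Bigr)\le2\E^{-t}.$$
\end{lemma}

\begin{proof}
Split $\{0,\dots,n-1\}$ into at most $np/\tau_0+1$ consecutive blocks of length at most $\lceil\tau_0/p\rceil\le2\tau_0/p$. For a block $I=\{a,\dots,b-1\}$, let $\Sigma_I=\sum_{i\in I}\chi(Z_i)$. From any starting state, the expected sum of $\chi$ over at most $2\tau_0/p$ steps is at most $3\tau_0$. By the Markov property, for every integer $k\ge1$,
$$\Ex[\Sigma_I^k\mid Z_0,\dots,Z_a]\le k!\sum_{a\le i_1\le\dots\le i_k<b}\Ex[\chi(Z_{i_1})\cdots\chi(Z_{i_k})\mid Z_a]\le k!\,(3\tau_0)^k.$$

The function $u=\sum_{k\ge0}(\mathcal Q^k\varphi-\nu(\varphi))$ satisfies $|u|\le\tau_0$ and $u-\mathcal Qu=\varphi-\nu(\varphi)$. So the variables
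$$M_I=\sum_{i\in I}\bigl(\varphi(Z_i)-\nu(\varphi)\bigr)+u(Z_b)-u(Z_a)=\sum_{i\in I}\bigl(u(Z_{i+1})-\mathcal Qu(Z_i)\bigr)$$
are martingale differences, and their sum is within $2\tau_0$ of $n\Dn\varphi$. Since $|M_I|\le\Sigma_I+4\tau_0$, the conditional $k$-th absolute moment of $M_I$ is at most $k!(7\tau_0)^k$. Hence
$$\Ex[\E^{yM_I}\mid Z_0,\dots,Z_a]\le1+\sum_{k\ge2}(7\tau_0|y|)^k\le\E^{98\tau_0^2y^2},\qquad|y|\le1/(14\tau_0).$$
Multiplying over the blocks and applying Chernoff's bound completes the proof.
\end{proof}

\begin{lemma}\label{Lch}
Let $\mathscr F$ have property $\mathrm B(V,\tau_0)$. For $\varphi\in\mathscr F$, let $\varphi_j^\pm$ be the endpoints of a bracket of level $j$ that contains $\varphi$. Let $t>0$, $a=\sqrt{\tau_0(V+t)/n}$ and $J=\lceil2\log_2(1/a)\rceil$. Then, for every law $\mu$ on $K^*$, with $\Prob^\mu$-probability at least $1-\E^{-t}$, we have $\sup_{\mathscr F}|\Dn\varphi|\le Ca$ and, if $a\le1/2$,
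\begin{equation}\label{equi}
\sup_{\varphi\in\mathscr F}|\Dn(\varphi-\varphi_i^+)|\le Ca2^{-i/4}+Ca^2J^2,\qquad0\le i<J.
\end{equation}
The constant $C$ is universal.
\end{lemma}

\begin{proof}
We may assume that $a\le1/2$. Call $\varphi_0^+$ a link of level $0$, and call $\varphi_j^\pm-\varphi_{j-1}^+$ links of level $j\ge1$. There are at most $2\E^{2V(j+1)}$ links of level $j$. They are dominated by $\chi=1$ if $j=0$, and by $\chi=(\varphi_j^+-\varphi_j^-)+(\varphi_{j-1}^+-\varphi_{j-1}^-)$ otherwise.

Apply Lemma \ref{Lbe} with $p=3\cdot2^{-j}$, with $4\tau_0$ in place of $\tau_0$, and with $5(V+t)(j+1)$ in place of $t$. By a union bound, outside an event of probability at most $4\E^{-t}\sum_{j\ge0}\E^{-3(j+1)}\le\E^{-t}$, every link $g$ of every level $j$ satisfies
$$|\Dn g|\le Ca\sqrt{2^{-j}(j+1)}+Ca^2(j+1).$$
Moreover, $\Dn\varphi_J^--2^{-J}\le\Dn\varphi\le\Dn\varphi_J^++2^{-J}$, and $2^{-J}\le a^2$. Summing over the levels $i<j\le J$ gives \eqref{equi}. Taking $i=0$ and using $aJ^2\le C$ gives the first claim.
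\end{proof}

\begin{proof}[Proof of Theorem \ref{TM}]
(i) By Lemmas \ref{Lbr} and \ref{Lch}, the probability in question is at most $\E^{V}\E^{-n\varepsilon^2/(C^2\tau_0)}$. The excess risk of $\hat h_n^\varepsilon$ is at most $\varepsilon$ plus twice the sample error.

(ii) Put $a=\log(3n/\delta)/n$. We may assume that $a\le1$. The positive and negative parts of the functions $\LL_h-\LL_{h^*}$ form a tame family. By Lemma \ref{Lbr}, it is covered by at most $Cn^C$ brackets of width at most $1/n$, with $\tau(\varphi^\pm)\le\tau_0$, and we may take $\tau_0\ge2$. Apply Lemma \ref{Lbe} to each endpoint, with $\chi=\varphi^\pm$, $p=\nu(\varphi^\pm)+1/n$ and $t=C\log(3n/\delta)$. With probability at least $1-\delta$, we obtain
$$|\Dn(\LL_h-\LL_{h^*})|\le C\sqrt{a\,\nu(|\LL_h-\LL_{h^*}|)}+Ca\qquad\forall h\in\HH.$$
The excess risk $\mathcal E$ of $\hat h_n^\varepsilon$ then satisfies $\mathcal E\le\varepsilon+C\sqrt{aB\mathcal E^\beta}+Ca$. This implies that $\mathcal E\le C'(\varepsilon+a^{1/(2-\beta)})$.

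(iii) The stationary chain is a factor of an i.i.d.\ sequence, and hence ergodic. For every finite linear combination $\varphi$ of losses, the equation $u-\mathcal Qu=\varphi-\nu(\varphi)$ has a bounded solution. The central limit theorem for stationary ergodic martingale differences gives Gaussian limits for the finite-dimensional distributions.

Partition the loss class into finitely many parts according to $\varphi_i^+$. By \eqref{equi}, for fixed $i$ and $t$ and with probability at least $1-\E^{-t}$, the oscillation of $\sqrt n\,\Dn$ on every part is at most $C\sqrt{\tau_0(V+t)}\,2^{-i/4}+o(1)$ as $n\to\infty$. Choosing first $t$ and then $i$ large gives asymptotic tightness, and hence weak convergence \cite[Theorems 1.5.4 and 1.5.6]{VW}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TQ}]
By Lemma \ref{Lch}, it suffices to prove that the loss class has property $\mathrm B(CW\Lambda,C\Lambda)$. Fix $j\ge0$, and put $\varepsilon=\E^{-C_1(\Lambda+j)}$, with $C_1$ large. Cover $\sfX$ by at most $C\varepsilon^{-d}$ half-open grid cubes of diameter $\varepsilon$.

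\emph{Construction of the brackets.} Fix $w$. Let $p$ be one of the $s$ polynomials, viewed as a function of $x$. At the center $x$ of a cube, write $p(x+z)=\sum_{\mathbf k}c_{\mathbf k}z^{\mathbf k}$. Say that $p$ \emph{marks} the cube if
\begin{equation}\label{mark}
c_{\mathbf 0}^2<\sum_{\mathbf k\ne\mathbf 0}c_{\mathbf k}^2(2\varepsilon)^{2|\mathbf k|}.
\end{equation}
If it does not, the Cauchy--Schwarz inequality gives $|p(x+z)-c_{\mathbf 0}|\le|c_{\mathbf 0}|/\sqrt3$ for $|z|\le\varepsilon$. So the sign of $p$ is constant on the cube.

If it does, then $p\not\equiv0$, and $p$ has a complex zero within $4\sqrt d\,\Delta\varepsilon$ of $x$. Indeed, suppose that there is no such zero. Factoring $p$ on complex lines through $x$ gives
$$|p(x+z)-c_{\mathbf 0}|\le\bigl((1+1/(2\Delta))^\Delta-1\bigr)|c_{\mathbf 0}|\le|c_{\mathbf 0}|$$
on the torus $|z_1|=\dots=|z_d|=2\varepsilon$. By Parseval's identity, this contradicts \eqref{mark}.

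Let $A^-$ be the union of the unmarked cubes on which $h_w=1$, and let $A^+$ be the union of $A^-$ and the marked cubes. Let $q$ be the product of those of the $s$ polynomials that are not identically zero in $x$. Then $\deg q\le s\Delta$, and $A^+\setminus A^-$ lies within $C\Delta\varepsilon$ of $\{q=0\}$. By Theorem \ref{TE}(ii),
$$\pi(A^+\setminus A^-)\le Cs\Delta(\Delta\varepsilon)^\alpha\le2^{-j}.$$
Thus $\varphi^\pm(x,0)=\one_{A^\pm}(x)$ and $\varphi^\pm(x,1)=1-\one_{A^\mp}(x)$ define a bracket of width at most $2^{-j}$ that contains $\LL_{h_w}$.

\emph{Number of brackets.} The pair $(A^-,A^+)$ is determined by the signs of at most $Cs\varepsilon^{-d}$ polynomials in $w$ of degree at most $2\Delta$. These are the coefficients $c_{\mathbf 0}$ and the differences of the two sides of \eqref{mark}. Any $N$ real polynomials of degree at most $2\Delta$ in $W$ variables have at most $(16\E N\Delta)^W$ sign vectors \cite{PR,GJ}. So there are at most $\E^{CW\Lambda(j+1)}$ brackets.

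\emph{Bound on $\tau$.} Suppose that $\one_{A^\pm}$ takes different values at two points of $\sfX$ at distance less than $\eta$. Then both points are within $\eta$ of one of the at most $C/\varepsilon$ grid hyperplanes that meet $\sfX$. Both are also within $\eta+C\Delta\varepsilon$ of $\{q=0\}$, because either one of them lies in a marked cube, or $h_w$ takes different values at them. By \eqref{diam} and Theorem \ref{TE}(ii), for $C_1$ large,
$$\kappa_k(A^\pm)\le C\E^{-ck}+\min\bigl\{1,\ Cs\Delta\E^{-ck}+2^{-j},\ C\varepsilon^{-1}\E^{-ck}\bigr\}.$$
Hence
\begin{align*}
\sum_{k\ge1}\kappa_k(A^\pm)&\le C+\sum_{k\ge1}\min\{1,Cs\Delta\E^{-ck}\}+\sum_{k\ge1}\min\{2^{-j},C\varepsilon^{-1}\E^{-ck}\}\\
&\le C\Lambda+C2^{-j}(\Lambda+j)\le C\Lambda.
\end{align*}
The $k$-th term in \eqref{tau} for $\varphi^\pm$ is at most $\kappa_k(A^+)+\kappa_k(A^-)+\sup_\zeta\kappa_k(\{h_0(\cdot,\zeta)=1\})$. The last of these is summable by Lemma \ref{Lcross}. So $\tau(\varphi^\pm)\le C\Lambda$.
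\end{proof}

\section{Proof of Theorem \ref{TL}}\label{S6}

We construct regions that have non-negligible mass but are visited only after a very long time. A smooth shear then makes each region responsible for one binary digit of the threshold.

\begin{proof}[Proof of Theorem \ref{TL}]
\emph{The maps.} Let $b_\theta(v)=(v+2\theta)/3$ for $\theta\in\{0,1\}$. For $\phi\in C^\infty(\R)$ with $|\phi|,|\phi'|\le1/10$, define
$$f_\theta(x_1,x_2)=\Bigl(b_\theta(x_1),\ \phi(b_\theta(x_1))+\frac{x_2-\phi(x_1)}3\Bigr).$$
These diffeomorphisms map $\sfX$ into itself, and
$$Df_\theta=\frac13\begin{pmatrix}1&0\\\phi'(b_\theta(x_1))-\phi'(x_1)&1\end{pmatrix}$$
has determinant $1/9$ and norm at most $2/5$. Extend $\{\vartheta_n\}$ to a two-sided sequence. The stationary chain is $X_n=(U_n,\phi(U_n))$, where $U_n=\sum_{i\ge1}2\vartheta_{n+1-i}3^{-i}$. Identify points of the Cantor set $E_0$ with their binary digit sequences, and let $\pi_0$ be the law of $U_0$.

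\emph{Rarely visited sets.} Choose $n_1<n_2<\cdots$ with $a_{n_j}\le5^{-j}/6$, and choose $l_j$ with $2^{l_j-2}\ge n_j$. Let $F_j\subset E_0$ consist of the points in whose digits the word $10\cdots0$ of length $l_j$ begins at one of $2^{l_j-2}$ prescribed consecutive positions. Choose the positions so that different sets $F_j$ depend on disjoint sets of digits.

Two occurrences of this word at different positions are either incompatible or independent. So the Bonferroni inequalities give $1/5<1/4-1/32\le\pi_0(F_j)\le1/4$. The sets $E_j=F_1\cap\dots\cap F_j$ are open and closed in $E_0$, and
$$\pi_0(E_j\setminus E_{j+1})\ge\tfrac34\,5^{-j}.$$
A visit to $F_j$ before time $n_j$ requires the word to occur at one of at most $2^{l_j-1}$ places in the noise sequence. Therefore the event $Q_j=\{U_0,\dots,U_{n_j-1}\notin E_j\}$ has probability at least $1/2$.

\emph{The shear.} Take compactly supported $\chi_j\in C^\infty(\R)$ equal to $\one_{E_j}$ on $E_0$. Take $c_j>0$ with $c_{j+1}\le c_j/3$ and $c_j\|\chi_j\|_{C^j}\le2^{-j}/10$. For signs $\epsilon_1,\epsilon_2,\ldots\in\{-1,1\}$, set
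$$\phi=\sum_{j\ge1}\epsilon_jc_j\chi_j,\qquad t^*=\sum_{j\ge1}\epsilon_jc_j,\qquad h_0(x)=\one_{\{x_2>t^*\}}.$$
Then $\phi$ is smooth and $|\phi|,|\phi'|\le1/10$. Since $\sum_{k>i+1}c_k\le c_{i+1}/2$, we have
\begin{equation}\label{label}
\phi(v)=\sum_{k\le i}\epsilon_kc_k,\qquad h_0(v,\phi(v))=\one_{\{\epsilon_{i+1}=-1\}},\qquad v\in E_i\setminus E_{i+1},\ i\ge0.
\end{equation}

\emph{Choice of the signs.} Let $U$ have law $\pi_0$, independently of the data and of the randomness of $\mathcal A$. Let $e_j$ be the probability that $Q_j$ occurs, $U\in E_j\setminus E_{j+1}$, and $\mathcal A(Z_0,\dots,Z_{n_j-1})$ misclassifies $(U,\phi(U))$. By \eqref{label}, on $Q_j\cap\{U\in E_j\setminus E_{j+1}\}$ the labeled sample and the test point depend on the signs only through $\epsilon_1,\dots,\epsilon_j$. The correct label of the test point flips with $\epsilon_{j+1}$.

Thus $e_j$ depends only on $\epsilon_1,\dots,\epsilon_{j+1}$, and its values for the two choices of $\epsilon_{j+1}$ sum to $\Prob(Q_j)\,\pi_0(E_j\setminus E_{j+1})\ge\frac38\,5^{-j}$. Choose the signs inductively so that $e_j\ge\frac3{16}\,5^{-j}$ for every $j\ge1$. The expected error at sample size $n_j$ is at least $e_j\ge a_{n_j}$, which completes the proof.
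\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} T.~M. Adams and A.~B. Nobel. Uniform convergence of Vapnik--Chervonenkis classes under ergodic sampling. \emph{Ann. Probab.} 38 (2010).

\bibitem{And} D.~W.~K. Andrews. Non-strong mixing autoregressive processes. \emph{J. Appl. Probab.} 21 (1984).

\bibitem{BY} A.~Banaji and H.~Yu. Fourier transform of nonlinear images of self-similar measures: qualitative aspects. arXiv:2606.09743.

\bibitem{BHZ} T.~B\'enard, W.~He and H.~Zhang. Khintchine dichotomy and Schmidt estimates for self-similar measures on $\R^d$. arXiv:2508.09076.

\bibitem{BHS} I.~Berkes, S.~H\"ormann and J.~Schauer. Asymptotic results for the empirical process of stationary sequences. \emph{Stochastic Process. Appl.} 119 (2009).

\bibitem{BP} P.~Bertail and F.~Portier. Rademacher complexity for Markov chains: applications to kernel smoothing and Metropolis--Hastings. \emph{Bernoulli} 25 (2019).

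\bibitem{BL} R.~N. Bhattacharya and O.~Lee. Asymptotics of a class of Markov processes which are not in general irreducible. \emph{Ann. Probab.} 16 (1988).

\bibitem{Bou} O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel and A.~Yehudayoff. A theory of universal learning. \emph{Proc. 53rd ACM STOC} (2021).

\bibitem{CGS} A.~Chernikov, D.~Galvin and S.~Starchenko. Cutting lemma and Zarankiewicz's problem in distal structures. \emph{Selecta Math.} 26 (2020). arXiv:1612.00908.

\bibitem{DeF} J.~Dedecker and X.~Fan. Deviation inequalities for separately Lipschitz functionals of iterated random functions. \emph{Stochastic Process. Appl.} 125 (2015).

\bibitem{DP} J.~Dedecker and C.~Prieur. An empirical central limit theorem for dependent sequences. \emph{Stochastic Process. Appl.} 117 (2007).

\bibitem{DDT} H.~Dehling, O.~Durieu and M.~Tusche. Approximating class approach for empirical processes of dependent sequences indexed by functions. \emph{Bernoulli} 20 (2014).

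\bibitem{DF} P.~Diaconis and D.~Freedman. Iterated random functions. \emph{SIAM Rev.} 41 (1999).

\bibitem{DS} T.-C. Dinh and N.~Sibony. Equidistribution towards the Green current for holomorphic maps. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 41 (2008).

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{vdDL} L.~van den Dries. Limit sets in o-minimal structures. In \emph{O-minimal Structures (Lisbon, 2003)}. Cuvillier, 2005.

\bibitem{DMM} L.~van den Dries, A.~Macintyre and D.~Marker. The elementary theory of restricted analytic fields with exponentiation. \emph{Ann. of Math.} 140 (1994).

\bibitem{DuF} L.~E. Dubins and D.~A. Freedman. Invariant probabilities for certain Markov processes. \emph{Ann. Math. Statist.} 37 (1966).

\bibitem{FR} Z.~Feng and A.~Rapaport. Dimension of self-conformal measures associated to an exponentially separated holomorphic IFS. arXiv:2608.17137.

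\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18 (1995).

\bibitem{GL} M.~I. Gordin and B.~A. Lif\v{s}ic. Central limit theorem for stationary Markov processes. \emph{Dokl. Akad. Nauk SSSR} 239 (1978).

\bibitem{GKM} A.~Gorodetski, V.~Kleptsyn and G.~Monakov. H\"older regularity of stationary measures. arXiv:2209.12342.

\bibitem{Hor} L.~H\"ormander. \emph{Notions of Convexity}. Birkh\"auser, 1994.

\bibitem{KLW} D.~Kleinbock, E.~Lindenstrauss and B.~Weiss. On fractal measures and Diophantine approximation. \emph{Selecta Math.} 10 (2004).

\bibitem{KPV} B.~Kocel-Cynk, W.~Paw{\l}ucki and A.~Valette. A short geometric proof that Hausdorff limits are definable in any o-minimal structure. \emph{Adv. Geom.} 14 (2014).

\bibitem{Kra} A.~Kratsios, G.~Cousins, H.~S\'aez de Oc\'ariz Borde, B.~J. Kim and S.~Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097.

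\bibitem{Kre} U.~Krengel. On the speed of convergence in the ergodic theorem. \emph{Monatsh. Math.} 86 (1978).

\bibitem{MR} M.~Mohri and A.~Rostamizadeh. Rademacher complexity bounds for non-i.i.d.\ processes. \emph{Advances in Neural Information Processing Systems} 21 (2008).

\bibitem{PW} J.~Pila and A.~J. Wilkie. The rational points of a definable set. \emph{Duke Math. J.} 133 (2006).

\bibitem{PR} R.~Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 316 (1993).

\bibitem{San} N.~Sandri\'c. Rademacher learning rates for iterated random functions. arXiv:2506.13946.

\bibitem{SS} N.~Sandri\'c and S.~\v{S}ebek. Learning from non-irreducible Markov chains. \emph{J. Math. Anal. Appl.} 523 (2023).

\bibitem{Siu} Y.-T. Siu. Analyticity of sets associated to Lelong numbers and the extension of closed positive currents. \emph{Invent. Math.} 27 (1974).

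\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{WS} W.~B. Wu and X.~Shao. Limit theorems for iterated random functions. \emph{J. Appl. Probab.} 41 (2004).

\bibitem{Yu} B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22 (1994).

\end{thebibliography}

\end{document}
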